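# The Worst-Case Number of Trees in a Cascade Approximation of a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade of tree decompositions models a Gaussian vector on $n$ nodes by passing white noise through a sequence of tree-structured linear transformations. Khajavi and Kuh introduced this model, proposed a greedy algorithm for it, and showed that $n-1$ stages represent every covariance matrix exactly. We ask how many stages are needed when a Kullback-Leibler (KL) error is allowed and all trees and weights may be chosen freely.

Suppose that the target has KL divergence at most $D$ from independence and that the required divergence is $\varepsilon\le D/2$. Put $H=D+\frac n4\log(D/\varepsilon)$. We prove that the worst-case number of stages is $\Theta(\min\{n,H/\log n\})$. When $\varepsilon=o(D)$ and $H=o(n\log n)$, it lies between $(\frac12-o(1))H/\log n$ and $(1+o(1))H/\log n$. The lower bound allows arbitrary real weights, and the construction needs no assumption on the condition number. In particular, for $D=O(n)$, halving the divergence takes $\Theta(n/\log n)$ trees in the worst case, whereas cascades fitted stage by stage need $\Theta(n)$.

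## I. Introduction

A graphical model is useful when it is both accurate and cheap to store and apply. Trees are among the cheapest models, and the best tree in KL divergence is found by the Chow-Liu algorithm [2], with weights given by covariance selection [3]. One tree has only $n-1$ edges, however, and it may capture very little of the dependence in a large system.

Khajavi and Kuh [1] proposed placing trees in series. Their algorithm fits a Chow-Liu tree, removes it with a sparse inverse Cholesky factor, and repeats on the residual. They proved that the divergence never increases and that $n-1$ star-shaped stages bring it to zero. Their experiments show substantial gains from the first few trees. These results do not say how much accuracy the best cascade of a given length can guarantee.

The closest quantitative results concern other factorizations. Frerix and Bruna [4] showed by a covering argument that approximating most orthogonal matrices takes $\Omega(n^2/\log n)$ Givens rotations. Over the field with two elements, Patel, Markov and Hayes [5] factored every invertible matrix into $O(n^2/\log n)$ row operations. Jiang et al. [6] obtained $O(n/\log n)$ parallel rounds without auxiliary registers. Both bounds are optimal by counting, and the saving comes from table lookup, an idea going back to Lupanov [7]. Müller, Gäde and Bereyhi [8] obtained a similar logarithmic saving for real matrix-vector products under squared error, with auxiliary storage.

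Three features separate tree cascades from these settings. The weights are unbounded and may cancel, so a lower bound cannot be obtained by placing them on a grid. The KL divergence is measured in the geometry of the target, which may be nearly singular, so a small entrywise error need not give a small divergence. Finally, every node carries part of the signal, so no node is free to hold a table.

We determine the worst-case length of a cascade up to absolute constants. Reducing the divergence from $D$ to $\varepsilon\le D/2$ takes
$$
\Theta\left(\min\left\{n,\ \frac{D+n\log(D/\varepsilon)}{\log n}\right\}\right)
$$
stages. Thus the guarantee of $n-1$ stages in [1] can be improved by a factor of order $\log n$ at moderate accuracy, and by no larger order.

Several tools are borrowed. The lower bound uses Warren's method of counting sign patterns [9]. The construction combines table lookup with the use of occupied registers as workspace [11] and a vanishing parameter, as in approximate algebraic algorithms [12]. It also uses randomized rounding with linear feedback, as in [13].

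Section II defines the model and the problem. Section III proves the lower bound, and Section IV gives the construction. Section V combines them and compares the result with stagewise fitting. Section VI concludes, and the longer proofs are in the appendices.

*Notation:* Logarithms are natural. For a matrix, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the determinant, spectral norm and Frobenius norm. Covariance matrices are positive definite, and Gaussian vectors have mean zero. Constants in $O(\cdot)$ are absolute unless a subscript shows a dependence.

## II. Gaussian Tree Cascades

### A. Cascades as transformations

Let $\phi(v)=v-1-\log v$. The KL divergence between Gaussian distributions with covariances $\Sigma$ and $S$ is
$$
\mathcal D(\Sigma\|S)=\tfrac12\left(\operatorname{tr}(S^{-1}\Sigma)-n-\log|S^{-1}\Sigma|\right)=\tfrac12\sum_j\phi(\mu_j),
$$
where the $\mu_j$ are the eigenvalues of $S^{-1}\Sigma$.

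**Definition 1.** Take a rooted forest on $\{1,\dots,n\}$ with parent map $\pi$ and real weights $w_i$. The associated *tree matrix* replaces $x_i$ by $x_i-w_ix_{\pi(i)}$ at all non-root nodes simultaneously. An *$l$-stage cascade* is a covariance matrix $S$ with
$$
S^{-1}=U^T\Lambda U,\qquad U=Q_l\cdots Q_1, \tag{1}
$$
where the $Q_j$ are tree matrices and $\Lambda$ is positive diagonal.

In the Cholesky cascade of [1], the inverse of each stage is a positive diagonal matrix times a tree matrix. Conjugation by an invertible diagonal matrix or a permutation preserves the class of tree matrices, so such factors can be moved to the left of a product. Hence, if $Q$ is a product of $l$ tree matrices and any number of these factors, then $(Q^TQ)^{-1}$ is an $l$-stage cascade. Definition 1 is therefore the Cholesky cascade of [1] with its trees and weights left free.

### B. The approximation problem

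With no stages, the best model is diagonal. Its divergence is
$$
\mathcal D_0(\Sigma)=\tfrac12\Big(\sum_i\log\Sigma_{ii}-\log|\Sigma|\Big).
$$

**Definition 2.** Let $L(n,D,\varepsilon)$ be the least $l$ such that every $n\times n$ covariance $\Sigma$ with $\mathcal D_0(\Sigma)\le D$ has an $l$-stage cascade $S$ with $\mathcal D(\Sigma\|S)\le\varepsilon$.

Throughout, $n\ge2$, $0<\varepsilon\le D/2$, and
$$
H=D+\frac n4\log\frac D\varepsilon .
$$
Note that $H\ge\frac n4\log2$. Also $1\le L\le n-1$, where the upper bound is [1, Theorem 5].

**Remark:** Rescaling the variables preserves $\mathcal D_0$ and the class of cascades. The value of $L$ is therefore unchanged if only correlation matrices are considered.

## III. A Lower Bound for Cascades of Tree Decompositions

We first replace all $l$-stage cascades by a finite list of models. We then show that any one model is very unlikely to approximate a suitable random target.

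We use the following form of Warren's theorem [9], [10]. If $k\ge m$, then $k$ real polynomials of degree at most $d$ in $m$ variables realize at most $(8edk/m)^m$ sign vectors in $\{-,0,+\}^k$.

**Lemma 1.** *Let $f:\mathbb R^m\to\mathbb R^N$, $m\le N$, be a polynomial map of degree at most $d$, and let $\omega\ge2$. The part of its image in any ball of radius $\varrho$ is a union of at most*
$$
\big(O(d\,(N/m)\,\omega\log(N\omega))\big)^m
$$
*sets of diameter at most $\varrho/\omega$.*

*Proof.* We may take the unit ball about the origin. Put $\delta=1/(4\omega)$ and $\eta=\delta/\sqrt N$. Compare each coordinate with the thresholds $\pm\eta(1+\delta)^j$, $j=0,1,\dots$, stopping once their magnitude reaches 1. There are $O(\omega\log(N\omega))$ thresholds.

If $y,y'$ in the ball give the same comparisons, then $|y_i-y_i'|\le2\eta+\delta|y_i|$ for every $i$. Hence $\|y-y'\|\le3\delta<1/\omega$. Warren's theorem bounds the number of comparison patterns. ∎

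For $0<\sigma\le1$, call $\Sigma$ *regular* if
$$
\mathcal D(\Sigma\|I)\le D\qquad\text{and}\qquad \frac{\sigma^2}{64}I\preceq\Sigma\preceq25I .
$$
A regular matrix has $\mathcal D_0(\Sigma)\le D$. Put $\varepsilon'=(1+1/\log n)\varepsilon$.

**Lemma 2 (A finite list of models).** *For large $n$ and $1\le l\le n-1$, there is a set $\mathcal S$ of covariance matrices with*
$$
\log\#\mathcal S\le(l+1)n\left[2\log n+O\left(\log\log n+\frac Hn+\log\frac1\sigma\right)\right]+O\left(\frac{nH}{\log n}\right)
$$
*and the following property. If $\Sigma$ is regular and has divergence at most $\varepsilon$ from some $l$-stage cascade, then $\mathcal D(\Sigma\|S)\le\varepsilon'$ for some $S\in\mathcal S$.*

*Proof.* See Appendix A. ∎

In the term $2\log n$, one logarithm pays for the choice of trees and the other for the real weights.

We now define the random target. Write $n=p+q$ with $p\ge q\ge1$ and $p\ge2$. Given $\alpha\ge0$ and $\beta>0$, put
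$$
\sigma=e^{-\beta/q},\qquad a^2=\frac{4\alpha}{p(p-1)},\qquad
C=\begin{bmatrix}I_p+A&0\\B&\sigma I_q\end{bmatrix},\qquad \Sigma=CC^T. \tag{2}
$$
Here $A$ is strictly lower triangular with $\mathcal N(0,a^2)$ entries below the diagonal, and $B$ has $\mathcal N(0,(1-\sigma^2)/p)$ entries. All these entries are independent.

**Lemma 3.** *Let $t\ge p$ and $p_i=\min\{i-1,p\}$. Put $x_i=ta^2$ for $i\le p$ and $x_i=t(\sigma^{-2}-1)/p$ for $i>p$, and let $\theta_i=x_i/(1+x_i)$. For every fixed covariance $S$,*
$$
-\log\Pr\{\mathcal D(\Sigma\|S)\le\varepsilon'\}\ \ge\ \frac12\sum_{i=1}^n\left[p_i\log(1+x_i)-\frac{p_i^2\theta_i^2}{t}\right]-t\varepsilon'. \tag{3}
$$

*Proof.* Write $S^{-1}=R^TR$ with $R$ lower triangular. The numbers $v_i=(RC)_{ii}^2$ are deterministic, and
$$
2\mathcal D(\Sigma\|S)=\sum_i\phi(v_i)+\sum_{i>j}(RC)_{ij}^2 .
$$
For $j\le p$, the part of column $j$ of $RC$ below the diagonal has the form $c_j+J_jg_j$. The vector $c_j$ is deterministic and the $g_j$ are independent standard Gaussian vectors. The matrix $J_j$, indexed by $i>j$, is lower triangular with $t(J_j)_{ii}^2=x_iv_i$. Gaussian integration gives
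$$
\mathbb E\,e^{-t\|c_j+J_jg_j\|^2/2}\le|I+tJ_jJ_j^T|^{-1/2}\le\prod_{i>j}(1+x_iv_i)^{-1/2}.
$$
For the last step, expand the determinant as the sum of the squares of all minors of $\sqrt t J_j$ and keep the principal ones. Consequently,
$$
-\log\mathbb E\,e^{-t\mathcal D(\Sigma\|S)}\ge\frac12\sum_i\big[t\phi(v_i)+p_i\log(1+x_iv_i)\big].
$$
By concavity, $\log(1+x_iv_i)\ge\log(1+x_i)+\theta_i\log v_i$. For $y=p_i\theta_i/t\in[0,1)$,
$$
\min_{v>0}\,[\phi(v)+y\log v]=-y-(1-y)\log(1-y)\ge-y^2 .
$$
Markov's inequality now gives (3). ∎

**Theorem 4 (Lower bound).** *There is an absolute constant $c>0$ such that, for $n\ge2$ and $0<\varepsilon\le D/2$,*
$$
L(n,D,\varepsilon)\ge c\min\{n,H/\log n\}.
$$
*If $n\to\infty$ with $\varepsilon=o(D)$ and $H=o(n\log n)$, then $L\ge(\frac12-o(1))H/\log n$.*

*Proof.* See Appendix B. ∎

**Remark:** The conclusion of [1] suggests ring models as stages. Suppose more generally that each node may have $k$ parents in each stage. There are then at most $n^{kln}$ patterns and $(kl+1)n$ parameters. For $kl\le n-1$, the proof of Lemma 2 applies with $kl$ in place of $l$, so Theorem 4 bounds $k$ times the number of stages. A suitably ordered inverse Cholesky factor of a ring has $k=2$. In view of the next section, such stages save at most a constant factor in the worst case.

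## IV. Algorithm

In this section $n$ is large and $H\le n\log n$. For larger $H$, the $n-1$ stars of [1] already match Theorem 4 up to a constant factor. Put $s=\lceil n/\log^2n\rceil$, and divide the nodes into $O(\log^2n)$ consecutive *blocks* of size at most $s$.

### A. Table lookup with tree matrices

**Definition 3.** A matrix has *cost at most $l$* if it is a limit of products of at most $l$ tree matrices.

Cost is subadditive under multiplication. The next lemma lets almost every node perform one table lookup per stage, even though all nodes hold data.

**Lemma 5.** *Let $\mathcal A,\mathcal B$ be disjoint sets of at most $s$ nodes each. Fix at most $s$ linear forms $f_c$ in the variables of $\mathcal A$, each with at most $u$ nonzero coefficients. For $i\in\mathcal B$, let $g_i$ be a sum of $\nu_i$ terms of the form $\lambda f_c$, and put $\nu=\sum_i\nu_i$. The map that adds $g_i(x)$ to $x_i$ for every $i\in\mathcal B$ has cost at most*
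$$
\frac{\nu}{n-4s}+2u+O(\log n).
$$

*Proof.* Assume $\nu>0$ and put $k=\lceil\nu/(n-4s)\rceil$. Give each form its own *table node* $c$ outside $\mathcal A\cup\mathcal B$. From the remaining nodes, give each $i\in\mathcal B$ its own set of $\lceil\nu_i/k\rceil$ *helpers*. This is possible because at most $\nu/k+s\le n-3s$ helpers are needed. Distribute the terms of $g_i$ among its helpers, at most $k$ to each. For $\tau>0$, perform these steps.

1. Subtract from each $x_i$, $i\in\mathcal B$, the sum of its helpers multiplied by $\tau^{-2}$.
2. Add $\tau^{-1}f_c(x)$ to each table node $x_c$.
3. For each term $\lambda f_c$, add $\tau^3\lambda x_c$ to the helper assigned to it.
4. Undo step 2.
5. Add to each $x_i$, $i\in\mathcal B$, the current sum of its helpers multiplied by $\tau^{-2}$.

Steps 2 and 4 take $u$ stages each, and step 3 takes $k$. Steps 1 and 5 take $O(\log n)$ stages: accumulate each sum in one helper by pairwise additions, use it, and reverse the additions. In every stage, a node adds a multiple of at most one other node, which is itself unchanged in that stage. Every stage is therefore a tree matrix.

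In terms of the initial values, a term $\lambda f_c$ changes its helper by $\tau^2\lambda f_c(x)+\tau^3\lambda x_c$. It changes its target $x_i$ by $\lambda f_c(x)+\tau\lambda x_c$. Nothing else changes. Let $\tau\to0$. ∎

For an integer matrix $M$, put $\operatorname{ent}(M)=\sum_{i,j}\log(1+|M_{ij}|)$.

**Lemma 6.** *Let $M$ be a strictly block lower triangular integer matrix, let $h>0$, and let $b$ be an integer with $2\le b\le e^{\sqrt{\log n}}+1$. Then $(I+hM)^{-1}$ has cost at most*
$$
(1+o(1))\frac{\log(4b)}{\log n}\left(\frac n2+\frac{\operatorname{ent}(M)}{n\log b}\right)+O\left(\frac n{\log^2n}\right),
$$
*where $o(1)$ depends only on $n$.*

*Proof.* Forward substitution visits the blocks in order and performs $x_i\leftarrow x_i-h\sum_jM_{ij}x_j$. Cut the blocks into $O(n/\log^5n)$ *windows* of at most $w=\lceil\log^5n\rceil$ consecutive nodes. We apply Lemma 5 to each block $\mathcal B$ and each window $\mathcal A$ in an earlier block. Let $u$ be the largest integer with $2wu(4b)^u\le s$. Then $u=(1-o(1))\log n/\log(4b)$.

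Write each $M_{ij}$ in base $b$, least significant digit first. Give the digits the sign of $M_{ij}$ and mark the last one. Zero has one digit. This uses fewer than $4b$ symbols, and $M_{ij}$ has at most $1+\log(1+|M_{ij}|)/\log b$ digits. If an entry has more than $u$ digits, treat $M_{ij}x_j$ as a separate term and replace the entry by zero. Each such replacement removes at least $u$ digits.

For each row $i\in\mathcal B$, concatenate the digit strings over $\mathcal A$. Cut the result into pieces of $u$ symbols, the last possibly shorter. A digit $z$ at position $r$ of column $j$ represents $zb^rx_j$, so each piece represents a linear form with at most $u$ nonzero coefficients. That form is determined by its starting column, its starting position in $\{0,\dots,u-1\}$, and its symbols. There are thus at most $2wu(4b)^u\le s$ possible forms, and they include each $x_j$.

A row that originally had $d$ digits in the window needs at most $d/u+1$ terms. The total number of terms is at most
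$$
\frac1u\left(\frac{n^2}2+\frac{\operatorname{ent}(M)}{\log b}\right)+O\left(\frac{n^2}{\log^5n}\right).
$$
There are $O(n/\log^3n)$ applications of Lemma 5, each with overhead $O(\log n)$. Summing their costs proves the lemma. ∎

### B. Rounding algorithm

We begin with a change of variables inside each block.

**Lemma 7.** *Let $X\sim\mathcal N(0,\Sigma)$. There is a block diagonal matrix $F$ such that*
$$
FX=(I+G)Z,\qquad Z\sim\mathcal N(0,I),
$$
*where $G$ is strictly block lower triangular and its rows $G_i$ satisfy*
$$
\sum_i\log(1+\|G_i\|^2)\le2\mathcal D_0(\Sigma). \tag{4}
$$
*Up to diagonal and permutation factors, $F$ is a product of at most $2s$ tree matrices.*

*Proof.* Let $\Sigma_j$ be the covariance of block $j$, and let $\Gamma_j$ be its conditional covariance given the earlier blocks. Choose $F_j$ so that $F_j\Gamma_jF_j^T=I$ and $F_j\Sigma_jF_j^T$ is diagonal. Define block $j$ of $Z$ as $F_j$ times the residual of block $j$ of $X$ after regression on the earlier blocks. This gives the stated representation.

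Coordinate $i$ of $FX$ has variance $1+\|G_i\|^2$. By Hadamard's inequality,
$$
\prod_i(1+\|G_i\|^2)=\prod_j\frac{|\Sigma_j|}{|\Gamma_j|}\le\frac{\prod_i\Sigma_{ii}}{|\Sigma|},
$$
which is (4).

Finally, Gaussian elimination writes $F_j$ as a product of a permutation, a diagonal matrix and two unit triangular matrices. Each triangular matrix is a product of at most $s$ stars, one per column. Different blocks share the same stages. ∎

The algorithm expresses each block in terms of earlier blocks that have already been approximately whitened. This is what removes the condition number from the bound.

---

**Cascade Construction by Rounding and Table Lookup**

- **Initialization:** Compute $F$ and $G$ from Lemma 7. Set $\varepsilon_0=\min\{\varepsilon,n/64\}$, $h=\sqrt{\varepsilon_0}/n$, $b=\lceil e^{\sqrt{H/n}}\rceil$ and $E=0$.
- **For each row $i=1,\dots,n$:**
  - Compute $y_i=G_i(I-E)$.
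  - Round each entry of $y_i/h$ to its floor or ceiling, independently and without bias. This gives row $M_i$.
  - Set $E_i=y_i-hM_i$.
- **Output:** The factors of $F$, followed by the factors that Lemma 6 gives for $(I+hM)^{-1}$, with $\tau>0$ sufficiently small. If $Q$ is the resulting transformation, the model is $(Q^TQ)^{-1}$.

---

**Theorem 8 (Upper bound).** *Let $n$ be large, $0<\varepsilon\le D/2$, $H\le n\log n$ and $\mathcal D_0(\Sigma)\le D$. With probability at least $1-e^{-3n}$, the algorithm gives a cascade with divergence at most $\varepsilon$ and at most*
$$
(1+o(1))\,\frac{H+O(\varepsilon+\sqrt{nH})}{\log n}
$$
*stages. The $o(1)$ term depends only on $n$.*

*Proof.* See Appendix C. ∎

### C. Complexity of the construction

Apart from one eigendecomposition per block, the trees and their weights as functions of $\tau$ are obtained in $O(n^3)$ arithmetic and rounding operations. The analysis is in exact arithmetic. The weights have very different magnitudes and the saving is asymptotic, so we claim no practical advantage at the sizes simulated in [1].

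## V. Results and Discussion

### A. The optimal number of stages

**Theorem 9.** *Uniformly over $n\ge2$ and $0<\varepsilon\le D/2$,*
$$
L(n,D,\varepsilon)=\Theta\left(\min\left\{n,\frac H{\log n}\right\}\right).
$$
*If $n\to\infty$ with $\varepsilon=o(D)$ and $H=o(n\log n)$, then*
$$
\left(\tfrac12-o(1)\right)\frac H{\log n}\le L(n,D,\varepsilon)\le(1+o(1))\frac H{\log n}.
$$

*Proof.* The lower bounds are Theorem 4. If $n$ is bounded or $H>n\log n$, use $L\le n-1$. Otherwise apply Theorem 8, noting that $\varepsilon+\sqrt{nH}=O(H)$. If $\varepsilon=o(D)$, then $H/n\to\infty$ and this error term is $o(H)$. ∎

Three cases illustrate the formula.

| Initial divergence | Required divergence | Worst-case stages |
|---|---|---|
| $D=O(n)$ | $\delta D$, with $1/n\le\delta\le1/2$ | $\Theta(n\log(1/\delta)/\log n)$ |
| $n\le D\le n\log n$ | $D/2$ | $\Theta(D/\log n)$ |
| any $D$ | $D/n^{c}$, with $c>0$ fixed and $n$ large | $\Theta_c(n)$ |

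In the last case, even an approximate cascade needs a constant fraction of the $n-1$ stages that give an exact representation.

### B. Comparison with stagewise fitting

Call a cascade *fitted* if every stage takes its weights from the current correlations $\rho_{ij}$, as in the Cholesky algorithm of [1]. Its forests and roots may be arbitrary. On variables of unit variance, a fitted stage performs
$$
Z_i\leftarrow\frac{Z_i-\rho_{i\pi(i)}Z_{\pi(i)}}{\sqrt{1-\rho_{i\pi(i)}^2}} .
$$
The divergence of the cascade is $-\frac12\log|\Delta|$, where $\Delta$ is the residual correlation matrix. An edge with correlation $\rho$ therefore lowers it by $-\frac12\log(1-\rho^2)$.

**Theorem 10.** *For every $n\ge2$ and $D>0$, there is a correlation matrix with $\mathcal D_0=D$ on which every fitted cascade with at most $(n-1)/10$ stages has divergence greater than $D/2$.*

*Proof.* Let all off-diagonal entries be $-r$, where $0<r<1/(n-1)$. By continuity, $r$ can be chosen so that $\mathcal D_0=D$. One eigenvalue is $1-(n-1)r$, so
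$$
D\ge\tfrac12\phi(1-(n-1)r)\ge(n-1)^2r^2/4 .
$$
We may assume $n\ge11$, since otherwise no stage is allowed.

Suppose that all correlations before a stage have magnitude at most $z<1/2$. For nodes $i,j$ with parents $p,q$, the new correlation has denominator at least $1-z^2$ and numerator
$$
\rho_{ij}-\rho_{ip}\rho_{pj}-\rho_{jq}\rho_{iq}+\rho_{ip}\rho_{jq}\rho_{pq}.
$$
Terms involving a missing parent are omitted. The numerator has magnitude at most $z(1+z)^2$ if the nodes are distinct. It is at most $z+z^2$ if $p=q$, and at most $z^2+z^3$ if $q=i$ or $p=j$. Every new correlation thus has magnitude at most
$$
\frac{z(1+z)}{1-z}\le\frac1{z^{-1}-2}.
$$
During the first $(n-1)/10$ stages, all correlations therefore stay at most $5r/4\le1/8$ in magnitude. Each edge gains less than $r^2$. The total gain is less than $(n-1)^2r^2/10<D/2$. ∎

**Remark:** For $D=O(n)$, halving the divergence takes $\Theta(n)$ fitted stages and $\Theta(n/\log n)$ unrestricted stages in the worst case. No better rule for selecting trees can give this improvement unless the rule for the weights also changes.

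## VI. Conclusion

We determined, up to absolute constants, the worst-case number of trees needed to reduce the divergence of a Gaussian model from $D$ to any $\varepsilon\le D/2$. Free choice of trees and weights improves the $n-1$ stages of [1] by at most a logarithmic factor. This factor is attained when $D=O(n)$ and $D/\varepsilon$ is bounded.

The leading constant remains open. In the asymptotic range of Theorem 9, the construction encodes about $\log n$ nats per edge through the choice of a parent. The lower bound allows a further $\log n$ nats for the real weight. Closing the factor of two requires deciding how much of this allowance a cascade can use.

## Appendix A: Proof of Lemma 2

We use two elementary inequalities: $(v-1)^2\le2\max\{1,v\}\phi(v)$ for $v>0$, and $\phi(v)\ge v/2$ for $v\ge6$. For regular $\Sigma$, the first gives
$$
\|\Sigma-I\|_F\le10\sqrt D,\qquad\|\Sigma^{-1}-I\|_F\le640\,\sigma^{-2}\sqrt D. \tag{5}
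$$

*Locating the precision matrix.* Suppose that $\Sigma$ is regular and $\mathcal D(\Sigma\|K^{-1})\le\varepsilon$. The eigenvalues $\mu_j$ of $\Sigma^{1/2}K\Sigma^{1/2}$ satisfy $\sum_j\phi(\mu_j)\le2\varepsilon$. Put
$$
T=6+(\varepsilon/n)\log^2n,\qquad r=\lfloor4n/\log^2n\rfloor .
$$
The eigenvalues above $T$ have sum at most $4\varepsilon$, so there are at most $r$ of them. The others satisfy $\sum(\mu_j-1)^2\le4T\varepsilon$. Hence
$$
\Sigma^{1/2}K\Sigma^{1/2}=I+\Xi+WW^T,
$$
with $\|\Xi\|_F\le2\sqrt{T\varepsilon}$, $W\in\mathbb R^{n\times r}$ and $\|W\|_F\le2\sqrt\varepsilon$. Setting $V=\Sigma^{-1/2}W$ gives
$$
K=\Sigma^{-1}+\Sigma^{-1/2}\Xi\Sigma^{-1/2}+VV^T,\qquad\|V\|_F\le16\sqrt\varepsilon/\sigma .
$$

Choose a $(1/\sigma)$-net in this ball of matrices $V$, with at most $(1+32\sqrt\varepsilon)^{nr}$ points. Since $\varepsilon\le H$ and $n=O(H)$, the logarithm of its size is
$$
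O\left(\frac{n^2}{\log^2n}\left(\log n+\frac Hn\right)\right)=O\left(\frac{nH}{\log n}\right). \tag{6}
$$
A nearest net point $V'$ satisfies $\|VV^T-V'V'^T\|_F\le32\sqrt\varepsilon/\sigma^2$. By (5), $K$ lies in the Frobenius ball about $I+V'V'^T$ of radius
$$
\varrho=800\,\sigma^{-2}\sqrt{TD}.
$$
This family of balls does not depend on $\Sigma$ or $K$.

*Covering the cascades.* Zero weights extend every forest to one of the $n^{n-1}$ rooted spanning trees. For a fixed sequence of $l$ such trees, (1) is a polynomial map of degree at most $d=2l+1$. It has $m=l(n-1)+n$ variables and $N=n^2$ coordinates. We have $m\le N$, $m\le(l+1)n$ and $dN/m\le4n$.

For each sequence of trees and each ball, use Lemma 1 to split the image inside the ball into pieces of diameter at most $\varepsilon/(10\sqrt D\log n)$. The required ratio is
$$
\omega=8000\,\sigma^{-2}\sqrt T\,(D/\varepsilon)\log n ,
$$
so $\log\omega=O(\log\log n+H/n+\log(1/\sigma))$. The logarithm of the total number of pieces is at most (6) plus
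$$
l(n-1)\log n+(l+1)n\big[\log n+O(\log\omega+\log\log n)\big].
$$
This is the claimed bound.

*Choosing representatives.* For positive definite $K$, put $\psi(K)=\frac12(\operatorname{tr}K-n-\log|K|)\ge0$. Then
$$
\mathcal D(\Sigma\|K^{-1})=\tfrac12\operatorname{tr}(K(\Sigma-I))+\psi(K)-\tfrac12\log|\Sigma| .
$$
In each piece that contains positive definite matrices, choose one, $K'$, whose value of $\psi$ is within $\varepsilon/(2\log n)$ of the infimum over them. Let $\mathcal S$ consist of the inverses of these choices. If $K$ lies in the piece of $K'$, then (5) gives
$$
\mathcal D(\Sigma\|K'^{-1})\le\mathcal D(\Sigma\|K^{-1})+5\sqrt D\,\|K-K'\|_F+\frac\varepsilon{2\log n}\le\varepsilon'. \qquad∎
$$

## Appendix B: Proof of Theorem 4

Since $L\ge1$, we may assume that $n$ is large. Fix $0<\gamma\le1/300$. We use (2) with parameters satisfying
$$
\gamma n\le q\le n/2,\qquad\alpha\le n/300,\qquad\alpha+\beta\le(1-\gamma)D .
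$$

*The target is usually regular.* We have
$$
\mathcal D(\Sigma\|I)=\tfrac12\|A\|_F^2+\tfrac12\big(\|B\|_F^2-q(1-\sigma^2)\big)+\beta .
$$
Its mean is $\alpha+\beta$. Since $q(1-\sigma^2)\le2\beta$, its standard deviation is $O_\gamma(D/n)$. It is therefore at most $D$ with probability $1-o(1)$.

A matrix with at most $p$ rows and columns, whose entries are independent centered Gaussians of variance at most $v^2$, has norm at most $3v\sqrt p$ with probability $1-o(1)$. This is the standard Gaussian norm bound [14, Section 7.3]; reducing variances can only reduce the expected norm, by Jensen's inequality. Thus $\|A\|\le1/2$ and $\|B\|\le3$ with probability $1-o(1)$. These bounds give $\|C\|\le5$ and $\|C^{-1}\|\le8/\sigma$. So $\Sigma$ is regular with probability at least $1/2$.

*The union bound.* Suppose that the right side of (3) is at least $\kappa nH$. Apply Lemma 2 with $l=L$. Every regular target has divergence at most $\varepsilon'$ from a member of $\mathcal S$, so $\#\mathcal S\cdot e^{-\kappa nH}\ge1/2$. As $\log(1/\sigma)=\beta/q=O_\gamma(H/n)$, we obtain
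$$
(\kappa-o(1))H\le(L+1)\big[2\log n+O_\gamma(\log\log n+H/n)\big]. \tag{7}
$$
It remains to find $\kappa$.

*Case 1: $D/\varepsilon$ is large.* Take
$$
q=\lceil\gamma n\rceil,\qquad\alpha=\gamma\min\{D,n\},\qquad\beta=(1-2\gamma)D,\qquad t=n+n^2/\varepsilon .
$$
The subtracted terms in (3) total $O(n^2+n\varepsilon)$. For $i>p$ we have $1+x_i\ge\sigma^{-2}$, so these rows contribute at least $p\beta$ to the positive terms. For $i\le p$,
$$
\log(1+x_i)\ge\log\frac{4\alpha}\varepsilon\ge\log\frac D\varepsilon-\frac{\gamma D}n-O_\gamma(1),
$$
where we used $\log(D/n)\le\gamma D/n+\log(1/\gamma)$.

For large $n$, we have $p(p-1)\ge(1-3\gamma)n^2$ and $p\beta\ge(1-3\gamma)nD$. The right side of (3) is therefore at least
$$
(1-3\gamma)nH-\tfrac14\gamma nD-O_\gamma(n^2+n\varepsilon).
$$
The ratio $(n+\varepsilon)/H$ tends to zero uniformly as $D/\varepsilon\to\infty$. Hence there is $r_\gamma$ such that $\kappa=1-4\gamma$ is valid whenever $D/\varepsilon\ge r_\gamma$.

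*Case 2: $2\le D/\varepsilon\le r_\gamma$, with $\gamma=1/300$.* Here $H=O(n+D)$. Take $q=\lfloor n/2\rfloor$, $\alpha=0$ and $\beta=0.99D$. For large $n$, $\varepsilon'\le0.51\beta$. Put $\xi=\sigma^{-2}-1$, so that $\beta=\frac q2\log(1+\xi)$. Only the rows $i>p$ contribute to (3).

If $\xi\le1/2$, then $D=O(n)$. With $t=p/\xi$, the right side of (3) is at least
$$
\frac{pq}2\left(\log2-\frac\xi4-0.51\right)\ge\frac{pq}{40}=\Omega(nH).
$$

If $\xi>1/2$, then $n=O(D)$. Take $t=p$ and write $\theta=\xi/(1+\xi)$. The series for $\log(1+\xi)=-\log(1-\theta)$ gives
$$
\frac{\log(1+\xi)}{\theta^2}\ge\frac1\theta+\frac12+\frac\theta3+\frac{\theta^2}4\ge\frac{25}{12},
$$
because the middle expression decreases on $(0,1]$. The right side of (3) is then at least $p\beta(1-0.48-0.51)=\Omega(nH)$.

*Conclusion.* With $\gamma=1/300$, the two cases give (7) with an absolute $\kappa>0$. Therefore
$$
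L+1=\Omega\left(\frac H{\log n+H/n}\right)=\Omega(\min\{n,H/\log n\}),
$$
and $L\ge(L+1)/2$ proves the first assertion.

Under the hypotheses of the second assertion, Case 1 eventually applies for every fixed $\gamma$, and the bracket in (7) is $(2+o(1))\log n$. Since $H/\log n\to\infty$, letting $\gamma\to0$ completes the proof. ∎

## Appendix C: Proof of Theorem 8

*The residual.* The row $y_i$ is supported on earlier blocks and depends only on rows of $E$ in earlier blocks. Hence $M$ and $E$ are strictly block lower triangular, and $hM=G(I-E)-E$. Equivalently,
$$
I+hM=(I+G)(I-E).
$$
For $Q_0=(I+hM)^{-1}F$, it follows that
$$
Q_0X=(I-E)^{-1}Z. \tag{8}
$$

Reveal the entries of $E$ in row order. Given the past, each has mean zero and lies in an interval of length $h$. For fixed unit vectors $x,z$, the Azuma-Hoeffding inequality gives
$$
\Pr\{x^TEz>2h\sqrt n\}\le e^{-8n}.
$$
The unit sphere has a $1/4$-net of size at most $9^n$, and $\|E\|$ is at most twice the maximum of $x^TEz$ over pairs of net points [14, Section 4.4]. Thus, with probability at least $1-81^ne^{-8n}\ge1-e^{-3n}$,
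$$
\|E\|\le4h\sqrt n\le\tfrac12 .
$$
We assume this event from now on.

*The divergence.* The matrix $(I-E)^{-1}$ is unit lower triangular. By (8) and invariance of the divergence under linear changes of variables,
$$
\mathcal D\big(\Sigma\,\|\,(Q_0^TQ_0)^{-1}\big)=\tfrac12\|E(I-E)^{-1}\|_F^2\le2\|E\|_F^2\le n(n-1)h^2<\varepsilon .
$$
The last inequality is strict, and $Q\to Q_0$ as $\tau\to0$. So the output has divergence at most $\varepsilon$ for all sufficiently small $\tau>0$.

*The number of stages.* Put $g_i=\|G_i\|^2$ and $d_i=\log(1+g_i)$. We have $\|y_i\|^2\le\frac94g_i$ and $(1+|M_{ij}|)^2\le8+2y_{ij}^2/h^2$. For $i\ge2$, Jensen's inequality and $g_i\le e^{d_i}d_i$ give
$$
\begin{aligned}
\sum_{j<i}\log(1+|M_{ij}|)&\le\frac{i-1}2\left[\log8+\log\left(1+\frac{g_i}{(i-1)h^2}\right)\right]\\
&\le\frac{i-1}2\left[\log8+d_i+\log\left(1+\frac{d_i}{(i-1)h^2}\right)\right].
\end{aligned}
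$$
By (4), $\sum_id_i\le2D$. Sum over $i$ and apply Jensen's inequality again, with weights $i-1$. These weights total at most $n^2/2$, and $x\log(1+c/x)$ increases with $x$ for $c>0$. Therefore
$$
\operatorname{ent}(M)\le O(n^2)+nD+\frac{n^2}4\log\left(1+\frac{4D}{\varepsilon_0}\right)\le nH+O(n^2+n\varepsilon),
$$
where the last step uses $\log(\varepsilon/\varepsilon_0)\le64\varepsilon/n$.

The chosen base $b$ satisfies the hypotheses of Lemma 6, and $\sqrt{H/n}\le\log b\le\sqrt{H/n}+\log2$. Since $n=O(H)$,
$$
\log(4b)\left(\frac n2+\frac{\operatorname{ent}(M)}{n\log b}\right)\le H+O(\varepsilon+\sqrt{nH}).
$$
The remaining $O(n/\log^2n)$ stages of Lemma 6 and the $2s$ stages of $F$ are absorbed in the error term. ∎
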